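# Pathology on Game Trees: A Short Proof by the Product Rule

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*On some game trees, a deep minimax search tends to give every available move the same value, so that the player is reduced to guessing. Nau proved a lower bound on the probability of such a tie. It applies to trees of constant branching factor with no leaves short of the search depth, provided that each node receives the highest evaluation with probability at least c, and that conditioning on other evaluations at the same depth reduces this probability by at most a fixed factor p > 1.*

*This paper gives a shorter proof of the same bound under the same hypotheses. The tree is encoded in one polynomial, and the bound follows by taking the expectation of one telescoping sum. The argument also shows that the inequality is strict whenever c > 0. The original statement asserts strictness without this restriction, and an example shows that it can fail when c = 0.*

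## 1. Introduction

A game playing program that looks further ahead is expected to choose better moves. Nau [5] and Beal [1] found models in which minimaxing does not meet this expectation, a phenomenon known as *pathology*. Its causes have since been studied by Pearl [11] and by Nau, Luštrek, Parker, Bratko and Gams [8]. Nguyen and Ramanujan [9] have found similar behavior in Monte Carlo tree search.

Pearl [10] analyzed minimaxing on uniform trees with independent, identically distributed tip values. There the distribution of the backed-up value obeys a simple recursion. Real evaluations are seldom independent, so one would like to know how much of this analysis survives without independence.

Nau [7, Theorem 3.1] showed that the recursion still gives a lower bound on the probability that all moves tie, provided that the dependence among evaluations is limited. His proof, the only one we have found in the literature, is an induction on search depth. The induction hypothesis is strengthened to hold under arbitrary constraints on the evaluations outside the current subtree. Odd and even depths each require an expansion into conditional probabilities, whose new conditions must be checked to be admissible, and a third expansion is needed at the root.

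The purpose of this paper is to replace that argument with a single identity. We take the bound's recursion and allow a different input at each tip of the search, which gives a polynomial $f$. For a suitable constant $q$, the bound is $f(q,\ldots,q)$. If $X_i$ indicates that the $i$th tip has the highest evaluation, then $f(X_1,\ldots,X_n)$ indicates an event that forces a tie. Changing the arguments one at a time gives

$$f(X_1,\ldots,X_n)-f(q,\ldots,q)=\sum_{i=1}^n (X_i-q)B_i,$$

where $B_i\ge 0$ is determined by $X_1,\ldots,X_{i-1}$. The hypothesis on dependence says at once that each term has nonnegative expectation.

The ingredients are classical. The polynomial is essentially Pearl's product rule [11], which is studied in [7] as an alternative to minimaxing. That such polynomials are affine in each variable is familiar from the reliability theory of Moore and Shannon [4]. Replacing variables one at a time is Lindeberg's method [3], also called a hybrid argument. The underlying comparison of dependent with independent trials is due to Russo [12]; see also Liggett, Schonmann and Stacey [2, Lemma 1.1]. Our contribution is to combine these ideas into a direct proof of Nau's theorem, which assumes none of the cited results.

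Section 2 fixes the notation. Section 3 states the theorem, whose entire proof is in Appendix A. Section 4 gives two examples, and Section 5 compares the proof with the alternatives.

## 2. Preliminaries

We use the notation of [7]. A game tree $G$ is *$b$-ary* if each node that is not a leaf has $b$ children. A tree is *complete to depth $d$* if all of its leaves have depth at least $d$.

An *evaluation function* $e$ attaches a real number $e(v)$ to each node $v$. Minimax values are defined, in negamax form, by

$$\mathrm{mm}(0,v)=e(v),\qquad \mathrm{mm}(j,v)=-\max\{\mathrm{mm}(j-1,v')\mid v' \text{ is a child of } v\}. \tag{2.1}$$

For $d\ge1$, a *depth $d$ minimax search* at $g$ selects a child $g'$ that maximizes $\mathrm{mm}(d-1,g')$, breaking ties at random. The nodes $d$ moves below $g$ are the *tips* of the search. We write $\mathrm{tie}(d,g)$ for the event that $\mathrm{mm}(d-1,g')$ is the same for all children $g'$ of $g$.

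For $0\le x\le1$, put $s_0(b,x)=x$, and for $j\ge1$ put

$$s_j(b,x)=\begin{cases}1-(1-s_{j-1}(b,x))^b, & j \text{ odd},\\ (s_{j-1}(b,x))^b, & j\text{ even}.\end{cases} \tag{2.2}$$

The following facts from [6] (see also [10]) are needed only for Corollary 3.2 and the discussion after it. For $b\ge2$, the map $x\mapsto(1-(1-x)^b)^b$ has a unique fixed point $w(b)$ in $(0,1)$. This point tends to $0$ as $b\to\infty$, and

$$\lim_{j\to\infty}s_j(b,x)=1\qquad\text{whenever } w(b)<x\le1. \tag{2.3}$$

## 3. The Theorem about Pathology

From now on the evaluations $e(v)$ are discrete random variables, with no assumption of independence or of a common distribution. Let $h$ be the largest value that $e$ can take on $G$. A number $p>1$ is a *dependence bound* for $e$ if

$$\Pr[e(v)=h\mid C]\ \ge\ \Pr[e(v)=h]/p \tag{3.1}$$

for each node $v$ and each condition $C$, of positive probability, on the evaluations of other nodes at the depth of $v$.

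**Theorem 3.1** (Nau [7]). *Suppose that $e$ is an evaluation function with dependence bound $p>1$ on a $b$-ary game tree $G$, and put $c=\inf_{v\in G}\Pr[e(v)=h]$. For each $d\ge1$ and each node $g$ whose subtree is complete to depth $d$,*

$$\Pr[\mathrm{tie}(d,g)]\ \ge\ (s_{d-1}(b,c/p))^b. \tag{3.2}$$

*The inequality is strict if $c>0$.*

**Proof.** The proof is given in Appendix A.

In [7] the theorem is printed with a strict inequality for all $c$, although the proof there concludes with the weak one. Section 4.2 shows that the strict inequality can be false when $c=0$, in which case the bound is zero. Theorem 3.1 gives the printed statement in every other case.

**Corollary 3.2** (Nau [7]). *In the setting of Theorem 3.1, suppose also that $b\ge2$, that $G$ has no leaves, and that $c/p>w(b)$. Then $\Pr[\mathrm{tie}(d,g)]\to1$ as $d\to\infty$.*

**Proof.** By (2.3), the right side of (3.2) tends to $1$. ∎

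For fixed $c>0$ and $p$, the condition $c/p>w(b)$ holds for all sufficiently large $b$. On such trees a very deep search will, with probability close to $1$, choose among all the moves at random.

## 4. Two Examples

### 4.1. A search of depth two

The whole proof can be seen in the case $b=d=2$. Suppose $c>0$, and put $q=c/p$ and $t=s_1(2,q)=2q-q^2$. Number the four tips from left to right, and let $X_i$ be $1$ if the $i$th tip has value $h$ and $0$ otherwise. Put

$$Y=1-(1-X_1)(1-X_2),\qquad Z=1-(1-X_3)(1-X_4).$$

If $YZ=1$, then both children of $g$ have minimax value $-h$, so they tie. Now

$$\begin{aligned}YZ-t^2={}&(X_1-q)(1-q)t+(X_2-q)(1-X_1)t\\ &+(X_3-q)(1-q)Y+(X_4-q)(1-X_3)Y.\end{aligned}$$

Each $X_i-q$ is multiplied by a nonnegative function of the earlier variables. By (3.1), every term has nonnegative expectation. The first has positive expectation, since $\mathrm E[X_1]\ge c>q$. Hence $\Pr[\mathrm{tie}(2,g)]>t^2$.

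### 4.2. The case c = 0

Let $G$ consist of a root $g$ and two leaves. Let $e$ be deterministic, with value $1$ at one leaf and $0$ at the other two nodes. Then $h=1$ and $c=0$. Conditioning has no effect, so every $p>1$ is a dependence bound. The two leaves never tie, and both sides of (3.2) are zero for $d=1$.

## 5. Summary and Discussion

### 5.1. Comparison with the original proof

The proof in [7] carries conditional probabilities up through every level of the tree. In the present proof, the tree is used only to check three deterministic properties of a polynomial, and the distinction between odd and even levels is confined to that step. Probability enters once, at the tips, where the hypothesis is stated.

No conditional bound for an interior node is ever needed. Thus the strengthened induction hypothesis, the admissibility checks and the three expansions all disappear. Strictness, which [7] does not prove, is read off from the first term of the sum.

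The proof also uses less of the hypothesis. It applies (3.1) only to tips, and only with conditions that say which of the preceding tips have value $h$.

### 5.2. Comparison with stochastic domination

The lemma of [2, 12] mentioned in Section 1 offers another route. It states that if each variable in a sequence of zeros and ones equals $1$ with conditional probability at least $q$ given its predecessors, then the sequence stochastically dominates independent trials with success probability $q$. Together with Pearl's recursion [10], this yields (3.2).

As a short proof, however, that route leaves the treatment of dependence inside a citation. Written out in the usual way, it requires a coupling with auxiliary random variables, a calculation on the tree for the independent variables, and a further argument for strictness. The telescoping sum does all three jobs, and it needs no auxiliary random variables.

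## Appendix A

Let $v_1,\ldots,v_n$ be the tips of the depth $d$ search at $g$. Say that a node has *level* $j$ if it lies $d-j$ moves below $g$. Given $x_1,\ldots,x_n\in[0,1]$, label each tip $v_i$ with $x_i$. Working upward, label a node of level $j$ whose children have labels $y_1,\ldots,y_b$ with

$$\begin{cases}1-\prod_k(1-y_k), & \text{if } j \text{ is odd and } j<d,\\ \prod_k y_k, & \text{otherwise.}\end{cases} \tag{A.1}$$

Let $f(x_1,\ldots,x_n)$ be the label of $g$. Let $X_i$ be $1$ if $e(v_i)=h$ and $0$ otherwise.

**Lemma A.1.**

(a) *$f(x,\ldots,x)=(s_{d-1}(b,x))^b$.*

(b) *$f(X_1,\ldots,X_n)$ is $0$ or $1$, and if it is $1$ then $\mathrm{tie}(d,g)$ occurs.*

(c) *$f$ is affine in each argument. The slope is nonnegative, and it is positive if the other arguments lie in $(0,1)$.*

**Proof.** (a) When all tips have the same label, (A.1) is the recursion (2.2) below $g$, and at $g$ it takes the $b$th power.

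(b) By (2.1), the signed values $(-1)^j\mathrm{mm}(j,v)$ of nodes of level $j$ are obtained from $e$ by taking maxima at odd levels and minima at even levels. None exceeds $h$. So a maximum equals $h$ exactly when some argument does, and a minimum equals $h$ exactly when all do. On zeros and ones, the two rules in (A.1) are OR and AND. Hence a node below $g$ has label $1$ if its signed value is $h$, and label $0$ otherwise. Label $1$ at $g$ therefore means that all its children have minimax value $(-1)^{d-1}h$.

(c) Changing $x_i$ affects only the labels on the path from $v_i$ to $g$. Each label on this path is an affine function of the preceding one. Its slope is the product of the $y_k$, or of the $1-y_k$, over the children off the path. The slope of $f$ is the product of these slopes. The claims about its sign follow because both rules map $[0,1]^b$ into $[0,1]$ and $(0,1)^b$ into $(0,1)$. ∎

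**Proof of Theorem 3.1.** If $c=0$, the right side of (3.2) is zero. So let $c>0$ and $q=c/p$, and note that $0<q<c\le1$.

Starting from $f(q,\ldots,q)$, replace the arguments by $X_1,\ldots,X_n$ in turn. By (c), the $i$th replacement adds $(X_i-q)B_i$, where the slope $B_i\ge0$ is a function of $X_1,\ldots,X_{i-1}$. Taking expectations and using (a) and (b), we obtain

$$\Pr[\mathrm{tie}(d,g)]-(s_{d-1}(b,q))^b\ \ge\ \sum_{i=1}^n \mathrm E[(X_i-q)B_i].$$

Given any values of $X_1,\ldots,X_{i-1}$ that have positive probability, $B_i$ is a nonnegative constant, and $X_i$ has conditional mean at least $q$ by (3.1). So every term of the sum is nonnegative. The first term is positive, because $B_1$ is a positive constant by (c) and $\mathrm E[X_1]\ge c>q$. ∎

## REFERENCES

1. Beal, D., An analysis of minimax, in: M.R.B. Clarke (Ed.), *Advances in Computer Chess* 2 (University Press, Edinburgh, 1980) 103–109.
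2. Liggett, T.M., Schonmann, R.H. and Stacey, A.M., Domination by product measures, *Ann. Probab.* **25** (1997) 71–95.
3. Lindeberg, J.W., Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung, *Math. Z.* **15** (1922) 211–225.
4. Moore, E.F. and Shannon, C.E., Reliable circuits using less reliable relays, *J. Franklin Inst.* **262** (1956) 191–208, 281–297.
5. Nau, D.S., Quality of decision versus depth of search on game trees, Ph.D. Dissertation, Duke University, Durham, NC, 1979.
6. Nau, D.S., The last player theorem, *Artificial Intelligence* **18** (1982) 53–65.
7. Nau, D.S., Pathology on game trees revisited, and an alternative to minimaxing, *Artificial Intelligence* **21** (1983) 221–244.
8. Nau, D.S., Luštrek, M., Parker, A., Bratko, I. and Gams, M., When is it better not to look ahead?, *Artificial Intelligence* **174** (2010) 1323–1338.
9. Nguyen, K.P.N. and Ramanujan, R., Lookahead pathology in Monte-Carlo tree search, arXiv:2212.05208; shorter version in *Proc. ICAPS* (2024).
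10. Pearl, J., Asymptotic properties of minimax trees and game-searching procedures, *Artificial Intelligence* **14** (1980) 113–138.
11. Pearl, J., On the nature of pathology in game searching, *Artificial Intelligence* **20** (1983) 427–453.
12. Russo, L., An approximate zero-one law, *Z. Wahrsch. Verw. Gebiete* **61** (1982) 129–139.
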